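# The Double-Sampling Bias Is Minimax Optimal for Conservative Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The experiments accompanying the A-Crab algorithm (Zhu et al., 2023) replace its importance weight class by a penalty on individual temporal-difference (TD) errors. In a stochastic environment this penalty does not vanish at the true value function. We show that, in the worst case, this double-sampling bias is exactly the error that every algorithm must incur.

(1) Under value realizability for a finite policy class and single-policy coverage, the minimax error that persists at every sample size is the largest possible covariance between the comparator's importance weight and the TD noise. We prove this, with constant one, for arbitrary square-integrable distributions of the two quantities, provided the weight vanishes with positive probability.

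(2) A critic that sorts its TD errors attains this error up to $O(1/\sqrt N)$, with no weight class and no completeness assumption. The hinge penalty implemented in A-Crab is exactly optimal under $\ell_\infty$ coverage, and the uncorrected squared penalty is exactly optimal under $\ell_2$ coverage.

(3) No algorithm that solves all noiseless problems retains robust policy improvement under noise.

## 1 Introduction

A conservative actor-critic method evaluates each policy with the least favorable value function that agrees with the Bellman equation on the offline data. This agreement is hard to check. The Bellman error is a conditional mean, and in a large state space each state appears at most once. The usual remedy is an auxiliary function class, which models either Bellman backups (Xie et al., 2021; Cheng et al., 2022) or importance weights.

A-Crab (Zhu et al., 2023) uses importance weights. If a small class $\mathcal W$ contains the weight of a comparator policy, A-Crab competes with that policy at rate $1/\sqrt N$. Its experiments, however, take $\mathcal W=[0,C]^{\mathcal S\times\mathcal A}$, following Hong et al. (2024). When no state-action pair repeats, the regularizer becomes

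$$C\max\{\mathbb E_{\mathcal D}[\Delta_+],\ \mathbb E_{\mathcal D}[(-\Delta)_+]\},\tag{1}$$

where $\Delta$ is the TD error of a single transition. The guarantees of A-Crab are vacuous for so large a class. The maximizing weight also depends on the realized next state, so (1) charges the true value function for the randomness of the environment.

This is the double-sampling bias (Baird, 1995), normally regarded as a defect of the estimator. Known lower bounds show that realizability and coverage alone do not permit sample-efficient learning (Foster et al., 2022; Jia et al., 2024). They do not determine how the best achievable error compares with this bias. We therefore ask:

> *Without a weight class, how much of the double-sampling bias could a better algorithm remove?*

In the worst case, none of it. Table 1 summarizes the answer, and Appendix A discusses related work.

**Table 1.** Exact minimax error floors (Definition 3). Here $w$ is the comparator's weight, $\xi$ is the TD noise, $q$ denotes a quantile function, $\preceq$ is the convex order, and $C>1$.

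| Coverage | Noise | Error floor | Attained by |
|---|---|---|---|
| $w\le C$ | $\mathbb E\lvert\xi\rvert\le\sigma_1$ | $C\sigma_1/2$ | hinge penalty (1) |
| $\mathbb E w^2\le C^2$ | $\mathbb E\xi^2\le\sigma_2^2$ | $\sigma_2\sqrt{C^2-1}$ | squared TD error |
| $w\le C$ | $\xi\preceq\Xi$ | $C\int_{1-1/C}^1q_\Xi$ | rank penalty (3) |
| $w\preceq W$, with $\Pr(W=0)>0$ | $\xi\preceq\Xi$ | $\int_0^1q_Wq_\Xi$ | rank penalty (3) |

### 1.1 Contributions

**1. An exact lower bound.** Theorem 2, our main result, shows that no learner can beat the maximal covariance between weight and noise. It holds with exact realizability, data generated by a known behavior policy, and function classes whose sizes do not depend on $N$. The learner may output any policy.

**2. Matching guarantees without a weight class.** Theorem 1 attains this floor at rate $1/\sqrt N$. The optimal penalty depends only on the coverage one wants to handle, so a single algorithm is optimal for all noise distributions simultaneously.

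**3. A statistical reason to combine penalties.** Zhu et al. (2023) obtained better results by adding a squared term to (1), and conjectured a partly computational explanation. Corollary 2 shows that the sum is nearly minimax optimal for general weight distributions when the first two absolute moments of the noise are bounded.

**4. The limits of robust policy improvement.** Theorem 3 shows that suboptimality on noiseless problems and harm on noisy ones cannot both be small. A thresholded version of (1) matches this bound up to a constant when the noise is small.

## 2 Background

**Notation.** Write $x_+=\max\{x,0\}$, and let $q_X$ be the quantile function of $X$. We write $X\preceq Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. The symbol $O(\cdot)$ hides absolute constants.

### 2.1 Markov decision process and offline data

We consider a Markov decision process (MDP) with finite but arbitrarily large state and action spaces $\mathcal S,\mathcal A$, discount $\gamma$, initial distribution $\rho$, and rewards in $[0,R_{\max}]$. Let $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi$ has normalized discounted occupancy $d^\pi$, value functions $V^\pi,Q^\pi$, and normalized return $J(\pi)=\mathbb E_{d^\pi}[r]$.

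The dataset $\mathcal D$ consists of $N$ independent transitions $(s,a,r,s')$, with $(s,a)$ drawn from the occupancy of a behavior policy. We write $\mu$ for both that policy and its occupancy, and $\mathbb E_\mu,\mathbb E_{\mathcal D}$ for population and sample averages. If $d^\pi\ll\mu$, the importance weight of $\pi$ is $w^\pi=d^\pi/\mu$.

### 2.2 Function approximation

The learner has a finite policy class $\Pi$ and a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$. It has no weight class.

**Assumption 1 (Realizability).** $\mu\in\Pi$, and $Q^\pi\in\mathcal F$ for every $\pi\in\Pi$.

An *instance* is an MDP together with $(\mu,\Pi,\mathcal F)$ satisfying Assumption 1. Write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The *TD error* of $f$ and the *TD noise* of $\pi$ are

$$\Delta_f^\pi=r+\gamma f(s',\pi)-f(s,a),\qquad \xi^\pi=\Delta^\pi_{Q^\pi}.$$

We regard these, and $w^\pi$, as random variables under the data distribution. An instance is *noiseless* if $\xi^\pi=0$ almost surely for all $\pi\in\Pi$. Every deterministic environment is noiseless.

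### 2.3 Coverage and noise

**Definition 1 (Maximal covariance).** For square-integrable $X,Y$, let

$$\mathsf M(X,Y)=\int_0^1(q_X(u)-\mathbb EX)\,q_Y(u)\,du.$$

By the rearrangement inequality, this is the largest covariance of any coupling of $X$ and $Y$. Fubini's theorem gives

$$\mathsf M(X,Y)=\int_{\mathbb R}H_X(\Pr(Y>z))\,dz,\qquad H_X(p)=\int_{1-p}^1(q_X-\mathbb EX).\tag{2}$$

Since $X\preceq X'$ implies $H_X\le H_{X'}$ (Shaked and Shanthikumar, 2007, Section 3.A), the symmetric functional $\mathsf M$ is monotone for $\preceq$ in each argument.

**Definition 2 (Coverage and noise families).** A coverage family $\mathcal C$ is a set of laws of nonnegative mean-one variables, with $\chi^2:=\sup_{W\in\mathcal C}\operatorname{Var}(W)<\infty$. A policy is *covered* if $d^\pi\ll\mu$ and $w^\pi\preceq W$ for some $W\in\mathcal C$. A noise family $\mathcal N$ is a set of square-integrable mean-zero laws. An instance has *noise in $\mathcal N$* if each $\pi\in\Pi$ satisfies $\xi^\pi\preceq\Xi$ for some $\Xi\in\mathcal N$.

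The families $\{W\le C\}$ and $\{\mathbb EW^2\le C^2\}$ recover $\ell_\infty$ and $\ell_2$ single-policy concentrability.

**Definition 3 (Error floor).** Let

$$\mathfrak R(\mathcal C,\mathcal N)=\sup_{\gamma,R_{\max},n_\star}\ \limsup_{N\to\infty}\ \inf_{\text{learners}}\ \sup\ \mathbb E[J(\pi)-J(\hat\pi)].$$

The inner supremum ranges over instances with parameters $\gamma,R_{\max}$, with $|\mathcal F|,|\Pi|\le n_\star$ and noise in $\mathcal N$, and over covered $\pi\in\Pi$. The output $\hat\pi$ may be randomized and history dependent.

Thus $\mathfrak R$ is the smallest leading term possible in a guarantee whose remainder vanishes with $N$, uniformly in the sizes of the state and action spaces.

## 3 Actor-Critic Regularized by Single-Sample Errors

### 3.1 From weight classes to penalties

A *penalty* $\mathcal P(Z)$ is a functional of the law of $Z$. We write $\mathcal P_{\mathcal D}(Z)$ for its value at the empirical law. We study two penalties:

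$$\mathcal R_{\mathcal C}(Z)=\sup_{W\in\mathcal C}\mathsf M(W,Z),\tag{3}$$

$$\mathcal H_{C,\beta}(Z)=C\max\{\mathbb EZ_+,\mathbb E(-Z)_+\}+\tfrac\beta2\mathbb EZ^2.\tag{4}$$

The *rank penalty* (3) sorts the TD errors and assigns the largest weights to the largest errors. Under $\ell_\infty$ coverage, it is the mean of the top $1/C$ fraction minus the overall mean. Penalty (4) is the regularizer in Section 6 of Zhu et al. (2023), with its squared term computed from single transitions. Both are convex in $f$ when applied to $\Delta_f^\pi$.

### 3.2 Main algorithm

Let $\mathcal L_{\mathcal D}(\pi,f)=\mathbb E_{\mathcal D}[f(s,\pi)-f(s,a)]$ be the relative pessimism objective of Cheng et al. (2022), and let $\mathcal L_\mu$ be its population version.

**Algorithm 1.**

1. *Critic.* Given $\pi$, choose $f^\pi\in\mathcal F$ to minimize $\mathcal G_{\mathcal D}(\pi,f)=\mathcal L_{\mathcal D}(\pi,f)+\mathcal P_{\mathcal D}(\Delta^\pi_f)$.
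2. *Actor.* Output $\hat\pi\in\arg\max_{\pi\in\Pi}\mathcal G_{\mathcal D}(\pi,f^\pi)$.

Step 2 can be replaced by the iterative actor of A-Crab. There, an oracle produces $\pi_1,\dots,\pi_K\in\Pi$ and the output is their uniform mixture. All our upper bounds then hold with the additional term

$$\epsilon^\pi_{\rm opt}=\frac1K\sum_k\mathbb E_{d^\pi}[f^{\pi_k}(s,\pi)-f^{\pi_k}(s,\pi_k)].$$

## 4 Theoretical Analysis

### 4.1 Performance guarantee

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$J(\pi)-J(\hat\pi)\le\max_{\pi'\in\Pi}\mathcal P(\xi^{\pi'})+u(\pi)+O(\epsilon_{\rm stat})$$

*for all $\pi\in\Pi$ with $d^\pi\ll\mu$. Here*

$$\epsilon_{\rm stat}=(1+\Lambda)V_{\max}\sqrt{\frac{\log(2|\mathcal F||\Pi|/\delta)}N},$$

*and $\Lambda,u$ are as follows, with the convention $0/0=0$.*

- *(a) For $\mathcal P=\mathcal R_{\mathcal C}$: $\Lambda=\chi$, and $u(\pi)=0$ if $\pi$ is covered and $\infty$ otherwise.*
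- *(b) For $\mathcal P=\mathcal H_{C,\beta}$ with $C\ge1$: $\Lambda=C+\beta V_{\max}$ and $u(\pi)=\mathbb E_\mu(w^\pi-C)_+^2/(2\beta)$.*
- *(c) For $\mathcal P=\mathcal H_{0,\beta}$: $\Lambda=\beta V_{\max}$ and $u(\pi)=\operatorname{Var}_\mu(w^\pi)/(2\beta)$.*

The proof is in Appendix B. The first term of the bound is the penalty paid by the true value function, which is the double-sampling bias. We show next that it cannot be reduced.

### 4.2 Optimality of the bias

**Theorem 2 (Main theorem).** *Let $W\ge0$ and $\Xi$ be square integrable, with $\mathbb EW=1$, $\Pr(W=0)>0$ and $\mathbb E\Xi=0$. For every $\varepsilon>0$ there are $\gamma,R_{\max},n_\star$ with the following property.*

*For every $N$ and every learner, there is an instance with these parameters in which $\xi^{\pi'}\preceq\Xi$ for all $\pi'\in\Pi$, and some $\pi\in\Pi$ with $w^\pi\preceq W$ satisfies*

$$\mathbb E[J(\pi)-J(\hat\pi)]\ge\mathsf M(W,\Xi)-\varepsilon.$$

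*This holds even if the learner knows $\rho$ and the action probabilities of the behavior policy. Consequently,*

$$\mathfrak R(\mathcal C,\mathcal N)=\sup_{W\in\mathcal C,\ \Xi\in\mathcal N}\ \int_0^1q_W(u)\,q_\Xi(u)\,du\tag{5}$$

*whenever the supremum is approached by laws $W$ with an atom at zero.*

Section 5 sketches the proof, and Appendix C gives it in full.

**Reward normalization.** Multiplying all rewards by $t$ multiplies both the noise and the suboptimality by $t$. For rewards in $[0,1]$ and noise dominated by $t\Xi$, the floor is therefore $t\,\mathsf M(W,\Xi)+o(t)$ as $t\to0$. Theorem 3 below gives a nonasymptotic bound for such rewards at every discount factor.

**Corollary 1.** *The floors in Table 1 are exact. The first is attained by $\mathcal H_{C,0}$. For $\sigma_2>0$, the second is attained by $\mathcal H_{0,\beta}$ with $\beta=\sqrt{C^2-1}/\sigma_2$.*

**Corollary 2 (Combining the penalties).** *Let $W$ be as in Theorem 2, and let $\mathcal N=\{\Xi:\mathbb E|\Xi|\le\sigma_1,\ \mathbb E\Xi^2\le\sigma_2^2\}$ with $\sigma_1,\sigma_2>0$. Put*

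$$\Gamma=\min_{C\ge1}\Big\{\tfrac12C\sigma_1+\sigma_2\|(W-C)_+\|_2\Big\}.$$

*For suitable $(C,\beta)$, penalty (4) has error at most $\Gamma+O(\epsilon_{\rm stat})$. Conversely, $\mathfrak R(\{W\},\mathcal N)\ge\Gamma-\sigma_1$.*

The gap $\sigma_1$ carries no coverage factor. Both corollaries are proved in Appendix D.

**Example 1.** For $a\ge2$, let $W$ equal $a$ with probability $(1-a^{-2})/a$, equal $a^2$ with probability $a^{-4}$, and vanish otherwise. Take $\sigma_1=1/a$ and $\sigma_2=1$. The best guarantees from Theorem 1 are $a/2$ for the hinge term alone and $\sqrt{a-1/a}$ for the squared term alone. Their combination guarantees $\Gamma\le3/2$.

### 4.3 Robust policy improvement

With a small weight class, A-Crab performs asymptotically at least as well as the behavior policy. Without one, this guarantee has a cost.

**Theorem 3.** *Fix $\sigma_1>0$.*

*(a) Let $C\ge1$ and $\tau\ge0$, and suppose $\mathbb E|\xi^{\pi'}|\le\sigma_1$ for all $\pi'\in\Pi$. Run Algorithm 1 with penalty $(\mathcal H_{C,0}-\tau)_+$, and set $\Lambda=C$. With probability at least $1-\delta$, for every $\pi\in\Pi$ with $w^\pi\le C$,*

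$$J(\mu)-J(\hat\pi)\le(C\sigma_1/2-\tau)_++O(\epsilon_{\rm stat}),$$

$$J(\pi)-J(\hat\pi)\le\max\{\tau,C\sigma_1/2\}+O(\epsilon_{\rm stat}).$$

*On noiseless instances these bounds hold with $\sigma_1=0$.*

*(b) Let $C\ge24$, $\gamma\in(0,1)$ and $R_{\max}=1$. For every $N$ and every learner, there are two instances with $|\Pi|=2$ and $|\mathcal F|\le4$ as follows. The first is noiseless and has a policy $\pi\in\Pi$ with $w^\pi\le C$. The second has $\mathbb E|\xi^{\pi'}|\le\sigma_1$ for all $\pi'\in\Pi$. Moreover,*

$$\mathbb E_1[J_1(\pi)-J_1(\hat\pi)]+\mathbb E_2[J_2(\mu)-J_2(\hat\pi)]\ge\tfrac1{20}\min\{(1-\gamma)\gamma^2,\ C\sigma_1\}.$$

The proof is in Appendix E. Penalty (1) solves every noiseless instance with a comparator satisfying $w^\pi\le C$. By part (b), it must therefore fall below the behavior policy on some noisy instance, however large $N$ is. If the noise level is known, the threshold $\tau=C\sigma_1/2$ restores policy improvement and still attains the minimax floor.

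## 5 Proof Sketch

For every $f$ and every $\pi$ with $d^\pi\ll\mu$,

$$J(\pi)-J(\mu)=\mathcal L_\mu(\pi,f)+\operatorname{Cov}_\mu(w^\pi,\Delta_f^\pi).$$

The upper bound replaces the unknown covariance by its maximum. For the lower bound, we need a process in which this maximum is realized invisibly.

We build a controlled random walk, called a *track*, in two versions. On an *honest* track, the increments are independent and produce TD noise close to $\Xi$. The target policy drifts out of the covered region and takes a costly action that never appears in the data.

On a *lucky* track, a hidden label determines each increment. Under the behavior policy, single transitions look exactly as they do on an honest track. Under the target policy, the labels are reweighted by $W$, with the largest weights on the best increments. This cancels the drift, so the policy remains covered. Its normalized value is higher by almost $\mathsf M(W,\Xi)$. The unseen action costs nothing on a lucky track, which makes all values there independent of the label and keeps $\mathcal F$ small.

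Two versions would let the learner hedge and save a constant factor. To prevent this, we run $m$ tracks simultaneously, exactly one of which is lucky. Each transition contains every track, so coverage is not divided by $m$. A short initial *gate* forces the learner to select a track, and charges almost the entire value gap for a wrong selection.

## 6 Discussion

Under realizability and single-policy coverage alone, penalizing individual TD errors is an exactly minimax procedure. An auxiliary class improves the worst case only when it brings an additional assumption, such as containing the comparator's weight.

Other methods can do better on particular instances, including tabular ones. Our upper bounds assume exact minimization by the critic. Our lower bounds use independent transitions and realizability for a finite policy class, as in Zhu et al. (2023). They do not address trajectory data or realizability for every policy. The exact floor at a fixed discount factor and reward range also remains open.

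## Appendix A. Related Work

**Residual minimization.** The closest earlier upper bound is due to Saleh and Jiang (2019), who analyze the uncorrected squared residual in nearly deterministic environments. The idea of tolerating a bias that scales with the noise already appears there. Theorem 1 combines it with the decomposition of Cheng et al. (2022). The bias can be removed under completeness (Antos et al., 2008), stronger coverage (Xie and Jiang, 2021), or weight realizability (Zhu et al., 2023; van der Laan and Kallus, 2026).

**Lower bounds.** Sutton and Barto (2018, Section 11.6) use state aliasing to show that the Bellman error is not learnable. Foster et al. (2022) and Jia et al. (2024) prove hardness under realizability and concentrability. Liu et al. (2026) give a lower bound for $Q^\star$-approximation under partial coverage. Lemma 3 is the random-partition device of the first two papers, and the gate is an aliasing construction in the same spirit. Those results establish sample-complexity barriers. The track construction, which gives the exact floor for general weight and noise distributions, is new to our knowledge.

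**Risk measures and sensitivity analysis.** Functionals of the form (3) are standard in the theory of risk measures (Kusuoka, 2001). Duchi and Namkoong (2021) prove concentration bounds related to Lemma 2. Outcome-dependent weights also arise under unobserved confounding (Kallus and Zhou, 2020), where sharp bounds involve quantiles (Dorn and Guo, 2023). Our instances are fully observed and unconfounded.

## Appendix B. Proof of Theorem 1

Let $\mathcal G(\pi,f)=\mathcal L_\mu(\pi,f)+\mathcal P(\Delta^\pi_f)$.

**Lemma 1.** *Suppose $|\mathcal G_{\mathcal D}-\mathcal G|\le\epsilon$ on $\Pi\times\mathcal F$. Suppose also that $\pi\in\Pi$ satisfies*

$$\mathbb E_\mu[(w^\pi-1)Z]\le\mathcal P(Z)+u\tag{6}$$

*for every bounded function $Z$ of a transition. Then $J(\pi)-J(\hat\pi)\le\max_{\pi'}\mathcal P(\xi^{\pi'})+u+2\epsilon$.*

*Proof.* For any $\pi'$ and $f$, the flow equation for $d^\pi$ gives

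$$\mathbb E_{d^\pi}[\Delta^{\pi'}_f]=J(\pi)-(1-\gamma)\mathbb E_\rho f(s,\pi')+\mathbb E_{d^\pi}[f(s,\pi')-f(s,a)].$$

Using $\mu$ in place of $\pi$ and taking $f=Q^{\pi'}$ yields $\mathcal L_\mu(\pi',Q^{\pi'})=J(\pi')-J(\mu)$. Since $Q^{\pi'}\in\mathcal F$,

$$\mathcal G_{\mathcal D}(\pi',f^{\pi'})\le J(\pi')-J(\mu)+\mathcal P(\xi^{\pi'})+\epsilon.\tag{7}$$

Subtracting the flow identity for $\mu$ from that for $\pi$, and applying (6), yields

$$J(\pi)-J(\mu)\le\mathcal G_{\mathcal D}(\pi',f^{\pi'})+u+\epsilon+\mathbb E_{d^\pi}[f^{\pi'}(s,\pi)-f^{\pi'}(s,\pi')].\tag{8}$$

Apply (8) with $\pi'=\pi$, then the optimality of $\hat\pi$, then (7) with $\pi'=\hat\pi$. For the iterative actor, combine (7) and (8) at $\pi'=\pi_k$ and average over $k$. ∎

**Lemma 2.** *If $|Z|\le V_{\max}$, then with probability at least $1-\delta$, the empirical and population values of $\mathcal R_{\mathcal C}(Z)$ differ by at most $4\chi V_{\max}\sqrt{2\log(3/\delta)/N}$.*

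*Proof.* For $W\in\mathcal C$, the function $H=H_W$ is concave and vanishes at $0$ and $1$. Cauchy–Schwarz gives $H(p)\le\chi\sqrt{\min\{p,1-p\}}$. Hence, almost everywhere,

$$-\frac{\chi}{\sqrt{1-p}}\le-\frac{H(p)}{1-p}\le H'(p)\le\frac{H(p)}p\le\frac\chi{\sqrt p}.$$

Integrating, and bounding the squared Hellinger distance by the binary relative entropy, gives

$$|H(\hat p)-H(p)|\le2\chi\max\big\{|\sqrt{\hat p}-\sqrt p|,\ |\sqrt{1-\hat p}-\sqrt{1-p}|\big\}\le2\chi\sqrt{\mathrm{kl}(\hat p,p)}.$$

Let $\hat p_z$ and $p_z$ be the empirical and true probabilities of $\{Z>z\}$, and put $k_z=\mathrm{kl}(\hat p_z,p_z)$. Chernoff's bound $\Pr(Nk_z>t)\le2e^{-t}$ implies $\mathbb Ee^{Nk_z/2}\le3$. By Jensen's inequality, the same bound holds for the average $\bar k$ of $k_z$ over $[-V_{\max},V_{\max}]$. Thus $\bar k\le2\log(3/\delta)/N$ with probability at least $1-\delta$.

By (2) and Cauchy–Schwarz, the error in $\mathsf M(W,Z)$ is at most $4\chi V_{\max}\sqrt{\bar k}$, simultaneously for all $W\in\mathcal C$. ∎

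*Proof of Theorem 1.* Every TD error lies in $[-V_{\max},V_{\max}]$. Lemma 2, Hoeffding's inequality and a union bound give $\epsilon=O(\epsilon_{\rm stat})$ in Lemma 1. It remains to check (6).

For (a), if $w^\pi\preceq W\in\mathcal C$, then $\mathbb E[(w^\pi-1)Z]\le\mathsf M(w^\pi,Z)\le\mathsf M(W,Z)$.

For (b), write $w^\pi-1=(\min\{w^\pi,C\}-1)+(w^\pi-C)_+$. The first part contributes at most $(C-1)\mathbb EZ_++\mathbb E(-Z)_+\le\mathcal H_{C,0}(Z)$. For the second, use $xz\le\beta z^2/2+x^2/(2\beta)$.

For (c), apply the last inequality with $x=w^\pi-1$. ∎

## Appendix C. Proof of the Main Theorem

We allow state-dependent action sets, which can be padded with duplicate actions. We also use nonpositive rewards. Adding a constant puts them in some $[0,R_{\max}]$ and changes neither TD noise nor suboptimality.

### C.1 Key lemmas

Consider finitely many MDPs, called *worlds*. Their states consist of a common *visible* part $z\in\mathcal Z$ and possibly a *label*. Call the worlds *aliased* if the following hold.

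1. They share their actions, their discount, and an unlabeled initial state.
2. Each policy in $\Pi$, and its $Q$-function in each world, ignores labels.
3. The law of $(z,a,r,z')$ under the behavior occupancy is the same in all worlds.

**Lemma 3 (Hiding labels).** *Fix $N$ and $\alpha>0$. Each world in an aliased family can be converted into a random instance with the same returns, weight laws and noise laws for policies in $\Pi$. All these instances share their state space, $\rho$, behavior policy, $\Pi$ and $\mathcal F$. The size of $\mathcal F$ is at most $|\Pi|$ times the number of worlds. For any learner, the unconditional laws of the first action of $\hat\pi$ in any two worlds differ by at most $\alpha$ in total variation.*

*Proof.* Let $n_0$ bound the number of labels at a visible state. Choose $S\ge4N^2n_0/\alpha$ divisible by every label count. Independently for each $z$, partition $[S]$ uniformly at random into equal blocks, one per label. Use the state space $\mathcal Z\times[S]$. Whenever the world enters a state, draw a fresh uniform index from the corresponding block.

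This defines an MDP whose occupancies, for policies in $\Pi$, are uniform within blocks. It preserves their returns, weights and TD noise. Let $\mathcal F$ consist of their $Q$-functions in all worlds. By condition 2, it does not depend on the partitions.

Condition on the $N$ underlying labeled transitions. Except with probability at most $2N^2n_0/S$, their $2N$ observed states are distinct. Given this event, permutation symmetry makes the indices uniform among all assignments without repeated states. By condition 3, the data law in each world is therefore within $\alpha/2$ of one common law. The first action of $\hat\pi$ is the same randomized function of the data in every world, which proves the claim. ∎

Given the partitions, any policy in a converted instance is a randomized, history-dependent policy in the underlying world. Upper bounds on the returns of such policies therefore carry over.

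**Lemma 4 (Domination).** *Let $X$ be nonconstant and finitely supported, with mean $c$, minimum $a$ and maximum $b$. For $\alpha\in(0,1)$, put $X_\alpha=c+(1-\alpha)(X-c)$. Every $Y\in[a,b]$ with mean $c$ that is sufficiently close to $X_\alpha$ in Wasserstein-1 distance satisfies $Y\preceq X$.*

*Proof.* Since the means agree, it suffices to show $\mathbb E(Y-t)_+\le\mathbb E(X-t)_+$ for $t\in[a,b]$. Choose $a<a'<\min X_\alpha$ and $\max X_\alpha<b'<b$.

If $Y$ is close enough to $X_\alpha$, then $\Pr(Y>b')\le\Pr(X=b)$. For $t\ge b'$ this gives

$$\mathbb E(Y-t)_+\le(b-t)\Pr(X=b)\le\mathbb E(X-t)_+.$$

The case $t\le a'$ is symmetric, using $(t-\cdot)_+$ and equality of means.

On $[a',b']$, convexity gives

$$\mathbb E(X-t)_+-\mathbb E(X_\alpha-t)_+\ge\alpha\big[\mathbb E(X-t)_+-(c-t)_+\big].$$

The right side is continuous and positive on this compact interval. Its minimum absorbs a sufficiently small Wasserstein perturbation. ∎

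### C.2 The tracks

Fix rational numbers $w_u>0$ and $x_u$, for $u\in[n]$, such that

$$\frac1n\sum_uw_u=1,\qquad\frac1n\sum_ux_u=0,\qquad v:=\frac1n\sum_uw_ux_u>0.\tag{9}$$

Then $\bar w:=\max_uw_u>1$. Choose $h>0$ so that every $d_u=(x_u-v)/h$ is an integer. Thus

$$\frac1n\sum_ud_u=-\frac vh,\qquad\sum_uw_ud_u=0.$$

Fix positive integers $L$ and $B$.

**A closed flow.** Choose a list $u_1,\dots,u_{n'}$ in which each $u$ has relative frequency $w_u/n$. Put

$$c_i=L\sum_{l<i}d_{u_l},\qquad D=n'L\max_u|d_u|.$$

Note that $c_{n'+1}=c_1=0$. Let $\nu(y,u)$ be the law of $(Y+c_I,u_I)$, where $Y$ and $I$ are independent and uniform on $\{-B,\dots,B\}$ and $[n']$. Then:

- **(N1)** $\sum_y\nu(y,u)=w_u/n$ and $\nu(y,u)\le w_u/(n(2B+1))$.
- **(N2)** Under $\nu$, both $y$ and $y+Ld_u$ have the same law, denoted $\nu(y)$.
- **(N3)** Under $\nu$, $|y+td_u|\le B+D$ for $0\le t\le L$.

**The honest track.** A state $(t,y)$ has a phase $t\in\{0,\dots,L\}$ and an integer position with $|y|\le B+2D+t\max_u|d_u|$. At phases $t<L$ there is one action. It draws $u$ uniformly and moves to $(t+1,y+d_u)$. At phase $L$ the actions are:

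- *keep*, available when $\nu(y)>0$, which moves to $(0,y)$;
- *jump*$(y')$, for $|y'|\le B+2D$, which moves to $(0,y')$;
- *quit*, which moves to an absorbing zero-reward state.

Only *quit* can have nonzero reward. The *target policy* keeps whenever possible and quits otherwise.

Let $b_0$ be uniform on the phase-zero positions, with point mass $\omega=1/(2B+4D+1)$. Let $b_t$ be its law after $t$ steps. Then $b_t(y)=\omega$ whenever $|y|\le B+D$. Define

$$\lambda=(2B+1)\omega,\qquad\kappa(y)=\lambda\nu(y)/\bar w\le\omega/\bar w.$$

At $(L,y)$, the behavior policy keeps with probability $\kappa(y)/\omega$. Otherwise it jumps to a position drawn with probability proportional to $b_0-\kappa$. If its position at phase $L$ has law $b_L$, its next position has law $b_0$. Its position then has law $b_t$ at phase $t$ of every subsequent period.

**Values on the honest track.** Put $\phi(\theta)=\frac1n\sum_ue^{-\theta d_u}$. This function is convex, with $\phi(0)=1$ and $\phi'(0)=v/h>0$. Hence there is a unique $\theta>0$ with $\gamma^{L+1}\phi(\theta)^L=1$. Define

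$$\Psi(t,y)=-A\,(\gamma\phi(\theta))^{-t}e^{-\theta y},\qquad A=\frac{Lv}{(L+1)(1-\gamma)},$$

and give *quit* the reward $\Psi(L,y)$. Direct substitution shows that

$$\Psi(t,y)=\frac\gamma n\sum_u\Psi(t+1,y+d_u)\quad(t<L),\qquad\Psi(L,y)=\gamma\Psi(0,y).$$

So the target policy has value $\Psi$. The behavior policy never quits and has value zero.

As $\gamma\to1$ with all other parameters fixed, $\theta\sim(1-\gamma)(L+1)h/(Lv)$, and so $A\theta\to h$. Uniformly over the finitely many states,

$$(1-\gamma)\Psi(t,y)\to-\frac{Lv}{L+1},\tag{10}$$

$$\gamma\Psi(t+1,y+d_u)-\Psi(t,y)=\Psi(t,y)\Big(\frac{e^{-\theta d_u}}{\phi(\theta)}-1\Big)\to hd_u+v=x_u.\tag{11}$$

**The lucky track.** The visible states, actions and policies are unchanged. All rewards, including that of *quit*, are zero. States at phases $t<L$ carry a label in $[n]\cup\{\circ\}$, which is erased on reaching phase $L$. Define

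$$o_t(y,u)=\lambda\,\nu(y-td_u,u)/w_u.$$

By (N1) and (N3), $o_t(y,u)\le b_t(y)/n$. The transitions are as follows.

- A state with label $u$ moves by $d_u$ and retains its label.
- A state $(t,y,\circ)$ draws $u$ with probability proportional to $b_t(y)/n-o_t(y,u)$, moves by $d_u$, and retains the label $\circ$. If all these numbers vanish, it draws $u$ uniformly.
- The action *keep* draws the new label from $\nu(u\mid y)$.
- The action *jump*$(y')$ draws label $u$ with weight $o_0(y',u)-\lambda\nu(y',u)/\bar w$, and label $\circ$ with weight $b_0(y')-\sum_uo_0(y',u)$.

The weights in the last item are nonnegative and sum to $b_0(y')-\kappa(y')>0$.

**Lemma 5.** *On the lucky track, start the behavior policy at phase $L$ with position law $b_L$, and the target policy with position law $\nu$. At each time:*

*(a) The behavior policy's visible transition has the same law as on the honest track.*

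*(b) The target policy does not quit. At phases $t<L$, its density ratio to the behavior policy is $w_u/\lambda$ on label $u$ and zero on label $\circ$. Label $u$ has behavior probability $\lambda/n$. At phase $L$, the state-action density ratio is $\bar w/\lambda$ on keep and zero otherwise.*

*Proof.* Under the behavior policy, *keep* sends mass $\lambda\nu(y,u)/\bar w$ to $(0,y,u)$. Jumps send total mass $b_0(y)-\kappa(y)$ to position $y$. Hence, at $t=0$,

$$\Pr(t,y,u)=o_t(y,u),\qquad\Pr(t,y,\circ)=b_t(y)-\sum_uo_t(y,u).\tag{12}$$

Suppose (12) holds at phase $t$. The mass leaving position $y$ by step $u$ is $o_t(y,u)$ from label $u$, plus $b_t(y)/n-o_t(y,u)$ from label $\circ$. The total is $b_t(y)/n$, as on the honest track. Since $o_{t+1}(y+d_u,u)=o_t(y,u)$, equation (12) propagates until the labels are erased. The position then has law $b_L$, and the argument repeats. This proves (a).

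Under the target policy, $(t,y,u)$ has probability $\nu(y-td_u,u)$. By (N2), its position again has law $\nu$ at phase $L$, so it never quits. Dividing by (12) gives the ratios at $t<L$, and (N1) gives the label probabilities. At phase $L$, the ratio on *keep* is $\nu(y)/\kappa(y)=\bar w/\lambda$. ∎

### C.3 The gate and the worlds

Fix an integer $m\ge2$ and $\eta\in(0,1)$. Put

$$\zeta=\frac{\eta}{2m},\qquad G=-\gamma^2\,\mathbb E_{y\sim\nu}\Psi(L,y)>0.$$

There are $m$ worlds. Each contains $m$ tracks that share a phase and move independently given their actions. If any track quits, the rewards of the quitting tracks are summed and the whole system is absorbed. In world $i$, track $i$ is lucky and the others are honest.

Let $\Pi=\{\mu,\pi_1,\dots,\pi_m\}$. The policy $\mu$ runs the behavior policy independently on all tracks. The policy $\pi_j$ does the same, except that it runs the target policy on track $j$.

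The process starts at $s_0$ and reaches the tracks through the following gate, where $l\in[m]$. Unspecified rewards are zero.

| State | Actions | $\mu$ | $\pi_j$ |
|---|---|---|---|
| $s_0$ | $a_l$ and $a_l'$ both lead to $g_l$ | $a_l$ with probability $\eta/m$; $a'_l$ with probability $(1-\eta)/m$ | $a_j$ |
| $g_l$ | one action, leading to $\top_l$ or $\bot_l$ | forced | forced |
| $\top_l$ | *free* (reward $0$) and *fine* (reward $-2G$) lead to $e$ | uniform | *free* if $l=j$; otherwise as $\mu$ |
| $\bot_l$ | *pay* (reward $-G$) leads to $e$; *claim* leads to absorption | *pay* | *claim* if $l=j$; otherwise as $\mu$ |
| $e$ | *back* leads to $s_0$; *enter*$(\mathbf y)$ starts the tracks at phase $L$ and positions $\mathbf y$ | *back* with probability $1-\zeta$; otherwise $\mathbf y\sim b_L^{\otimes m}$ | *enter*, with independent $y_j\sim\nu$ and $y_l\sim b_L$ for $l\ne j$ |

In world $i$ and for $l\ne i$, the state $g_l$ leads to $\top_l$ with probability $\eta$, and *claim* at $\bot_l$ has reward $-G$. The state $g_i$ instead carries a label recording the preceding action. It leads to $\top_i$ after $a_i$ and to $\bot_i$ after $a_i'$. At $\bot_i$, *claim* has reward zero.

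**The worlds are aliased.** Under $\mu$, every $g_l$ leads to $\top_l$ with probability $\eta$. The policy $\mu$ never claims or quits, and its entry time and entry positions have the same law in every world. Together with Lemma 5(a), this proves condition 3.

On the tracks in world $i$, we have $V^\mu=V^{\pi_i}=0$, and $V^{\pi_j}=\Psi(t,y_j)$ for $j\ne i$. These values ignore labels, and labeled states have only one action.

In the gate, each policy in $\Pi$ has equal values at $\top_l$ and $\bot_l$:

- If it acts as $\mu$ there, both values are $-G+\gamma V(e)$.
- For $\pi_l$, both values are $-G$ if $l\neq i$, and zero if $l=i$.

Its value at $g_l$ therefore ignores the label. This proves condition 2, and condition 1 is immediate.

**Noise.** The equalities just proved show that the TD noise vanishes at each $g_l$. At the other gate states and at phase $L$, the action determines the reward and the next visible state, so the noise vanishes there too. Hence $\xi^\mu=\xi^{\pi_i}=0$ in world $i$.

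As $\gamma\to1$, the behavior occupancy of the gate tends to zero and that of each phase tends to $1/(L+1)$. By (11), for $j\ne i$, the law of $\xi^{\pi_j}$ tends to

$$\frac L{L+1}\cdot\frac1n\sum_u\delta_{x_u}+\frac1{L+1}\delta_0,\tag{13}$$

and its extreme values tend to $\min_ux_u$ and $\max_ux_u$.

**Coverage.** A round of the gate takes four steps. The expected discounted number of rounds under $\mu$ is $T=1/(1-\gamma^4(1-\zeta))$, so $\zeta T\to1$ as $\gamma\to1$.

In world $i$, the policy $\pi_i$ makes one round. Its weights at the first three steps are at most $2m/(\eta T)=1/(\zeta T)$. At *enter*$(\mathbf y)$, its weight is

$$\frac{\nu(y_i)}{b_L(y_i)\,\zeta T}\le\frac1{\lambda\zeta T}.$$

After entry, the tracks other than $i$ have the same law under both policies, and all track laws depend on time only through the phase. The weight is therefore the ratio in Lemma 5(b), divided by $\zeta T$. Thus $d^{\pi_i}\ll\mu$, and

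$$0\le w^{\pi_i}\le\frac{\bar w}{\lambda\zeta T}.\tag{14}$$

Moreover, on disjoint events indexed by $u\in[n]$,

$$w^{\pi_i}=\frac{w_u}{\lambda\zeta T},\quad\text{each event having probability tending to }\frac{\lambda L}{n(L+1)}.\tag{15}$$

**Suboptimality.** All rewards are nonpositive, and $J(\pi_i)=0$ in world $i$. Suppose a policy first selects a gate $l\ne i$. With probability $1-\eta$, it is at $\bot_l$ at time two, where both actions have reward $-G$.

Apply Lemma 3 with parameter $\alpha$. Averaging over $i$ shows that, in some world $i$, the learner first selects gate $i$ with probability at most $1/m+\alpha$. For some realization of the partitions in that world,

$$\mathbb E[J(\pi_i)-J(\hat\pi)]\ge(1-1/m-\alpha)(1-\eta)\gamma^2(1-\gamma)G.\tag{16}$$

By (10), $(1-\gamma)G\to Lv/(L+1)$ as $\gamma\to1$.

### C.4 Proof of Theorem 2

We may assume $\mathsf M(W,\Xi)>0$. Average $q_W$ and $q_\Xi$ over $n$ equal subintervals of $[0,1]$, obtaining variables $W^\circ\preceq W$ and $\Xi^\circ\preceq\Xi$ on $[n]$. By $L^2$ convergence, their covariance tends to $\mathsf M(W,\Xi)$. For large $n$, both are nonconstant, and $\min W^\circ=0$ because $W$ has an atom at zero. Fix such an $n$, with covariance at least $\mathsf M(W,\Xi)-\varepsilon/2$.

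Choose a small $\alpha>0$. Take rational vectors $(w_u)$ and $(x_u)$ satisfying (9), sufficiently close to

$$1+(1-\alpha)(W^\circ-1)\qquad\text{and}\qquad(1-\alpha)\Xi^\circ.$$

Their entries lie strictly inside the ranges of $W^\circ$ and $\Xi^\circ$, and $v$ is as close as desired to $(1-\alpha)^2\operatorname{Cov}(W^\circ,\Xi^\circ)$.

Next choose $m$ large and $\eta$ small. Then choose, in order, $L$ large, $B$ large enough that $\lambda$ is near one, and $\gamma$ near one. By (13)–(15) and Lemma 4, in each world $i$,

$$w^{\pi_i}\preceq W^\circ\preceq W,\qquad\xi^{\pi'}\preceq\Xi^\circ\preceq\Xi\quad\text{for all }\pi'\in\Pi.$$

With these choices, the right side of (16) exceeds $\mathsf M(W,\Xi)-\varepsilon$. The classes have sizes at most $n_\star=m(m+1)$. Only the number $S$ in Lemma 3 depends on $N$. This proves the lower bound.

For the upper bound in (5), apply Theorem 1(a) with $\delta=1/N$. Use monotonicity of $\mathsf M$ on the success event, and bound the suboptimality by $R_{\max}$ otherwise. ∎

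## Appendix D. Proofs of the Corollaries

*Proof of Corollary 1.* A mean-zero $\xi$ satisfies $\mathcal H_{C,0}(\xi)=C\,\mathbb E|\xi|/2$. The upper bounds in the first two rows therefore follow from Theorem 1(b) and (c).

For the first lower bound, take $W=C\mathbf 1_E$ with $\Pr(E)=1/C$. Take $\Xi$ to be the positive multiple of $W-1$ with $\mathbb E|\Xi|=\sigma_1$. Then $\mathbb E[W\Xi]=C\,\mathbb E\Xi_+=C\sigma_1/2$.

For the second, take $W=C^2\mathbf 1_E$ with $\Pr(E)=C^{-2}$, and $\Xi=\sigma_2(W-1)/\sqrt{C^2-1}$. Then $\mathbb E[W\Xi]=\sigma_2\sqrt{C^2-1}$. Theorem 2 applies in both cases.

For the third row, every mean-one variable in $[0,C]$ is dominated in convex order by $C\mathbf 1_E$ with $\Pr(E)=1/C$. The third and fourth rows are thus cases of (5). ∎

*Proof of Corollary 2.* Choose the minimizing $C$ and set $\beta=\|(W-C)_+\|_2/\sigma_2$. Convex order gives $\mathbb E(w^\pi-C)_+^2\le\mathbb E(W-C)_+^2$, so Theorem 1(b) proves the upper bound.

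For the converse, Lagrange duality for the strictly feasible constraint $\mathbb EZ\le\sigma_1/2$ gives

$$\sup_{\substack{Z\ge0,\ \|Z\|_2\le\sigma_2\\ \mathbb EZ\le\sigma_1/2}}\mathbb E[WZ]=\min_{C\ge0}\Big\{\tfrac12C\sigma_1+\sigma_2\|(W-C)_+\|_2\Big\}\ge\Gamma-\tfrac12\sigma_1.$$

The last inequality follows by replacing any $C<1$ with $1$.

For feasible $Z$, the variable $\Xi=Z-\mathbb EZ$ belongs to $\mathcal N$, since $\mathbb E|\Xi|\le2\mathbb EZ$ and $\|\Xi\|_2\le\|Z\|_2$. Also $\mathsf M(W,\Xi)\ge\mathbb E[WZ]-\sigma_1/2$. Now apply (5). ∎

## Appendix E. Analysis of Robust Policy Improvement

*Proof of Theorem 3(a).* Thresholding is 1-Lipschitz, so the concentration bound in Appendix B is unchanged. Inequality (6) holds with $u=0$ for $\mu$, and with $u=\tau$ when $w^\pi\le C$. Lemma 1 gives both claims. ∎

*Proof of Theorem 3(b).* Put $c_\gamma=(1-\gamma)\gamma^2$ and $t=\min\{1,C\sigma_1/c_\gamma\}$. We construct two worlds with the following common structure.

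- At $s_0$, actions $a$ and $a'$ lead to $g$ with reward zero. A third action has reward $\frac78\gamma^2t$ and leads to absorption.
- The state $g$ has one action, with reward zero, leading to $\top$ or $\bot$.
- At $\top$, actions $0$ and $1$ have rewards $0$ and $t$.
- At $\bot$, action $0$ has reward $t/2$.
- All actions at $\top$ and $\bot$ lead to absorption, after which rewards are zero.

In world 1, a label at $g$ sends the process to $\top$ after $a$ and to $\bot$ after $a'$. Action $1$ at $\bot$ has reward $t$. In world 2, the successor of $g$ is uniform, and that action has reward $t/2$.

The behavior policy chooses each of $a,a'$ with probability $2/C$. It is uniform at $\top$ and chooses $0$ at $\bot$. The policy $\pi$ chooses $a$ at $s_0$, and action $1$ at both $\top$ and $\bot$. Let $\Pi=\{\mu,\pi\}$.

The visible data laws agree. In both worlds $V^\mu(\top)=V^\mu(\bot)=t/2$, and in world 1, $V^\pi(\top)=V^\pi(\bot)=t$. Hence the worlds are aliased and world 1 is noiseless. There, the successive weights of $\pi$ are $C/2$, $C/2$, $C$, and at most one after absorption.

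In world 2, the only noise is $\xi^\pi=\pm\gamma t/4$ at $g$, whose occupancy is $4(1-\gamma)\gamma/C$. Thus $\mathbb E|\xi^\pi|=c_\gamma t/C\le\sigma_1$.

Measure returns in units of $c_\gamma t$. The third action at $s_0$ earns $7/8$. Entering $g$ earns at most $1$ in world 1, which $\pi$ attains, and at most $3/4$ in world 2. In both worlds, $J(\mu)=\frac78-\frac3{2C}\ge\frac{13}{16}$.

Let $p_i$ be the probability that the learner's output enters $g$ in world $i$. Lemma 3 ensures $|p_1-p_2|\le1/10$. Averaged over the partitions, the sum in the theorem is at least

$$c_\gamma t\Big(\frac{1-p_1}8+\frac{p_2}8-\frac1{16}\Big)\ge\frac{c_\gamma t}{20}.$$

Some pair of realizations attains at least this average. ∎
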